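\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
Noise Rectification in Stochastic Model Predictive Control with Feasibility-Based Resets
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic model predictive control (MPC) scheme of Hewing and Zeilinger, which resets its nominal state to the measurement whenever this is feasible. We ask whether the feasibility test can turn zero-mean noise into a drift that overpowers the nominal controller. For Gaussian disturbances and a terminal equality constraint, we show that it can. For any plant with an integrator and a sufficiently small tightened input set, one asymmetric constraint on a suitably correlated signal keeps the state infeasible for a fraction of time that does not vanish as the horizon $N$ grows, whatever the objective. For a class of speed-limited integrators with symmetric constraints, we identify one number, the reset drift, whose sign decides the long-run behavior. If it is negative, the average cost is bounded uniformly in $N$. If it is positive and $N$ is large, the state settles at the edge of the feasible set and the cost is of order $N^2$. A nominal speed limit of at least $\sqrt{2/\pi}$ standard deviations of the speed error ensures the first case, and this constant is optimal within the class. The second case occurs for the double integrator and LQR gain of the original paper, under correlated noise and a narrow tightened velocity constraint, although all chance constraints hold.
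\end{abstract}

\section{Introduction}
\label{sec:introduction}

Stochastic model predictive control (MPC) uses the distribution of the disturbances to enforce constraints with a prescribed probability~\cite{Mesbah2016,Farina2016}. If the disturbances are bounded, the optimization problem can be kept feasible at the measured state~\cite{Lorenzen2017}. If they are unbounded, this is in general impossible. The controller then plans for a nominal state and needs a rule that says when this state is reset to the measurement.

The existing rules fall into three groups. \emph{Indirect feedback} never resets and lets the measurement enter through the objective~\cite{Hewing2020}. \emph{Cost-based} rules reset, fully or partly, when this improves an objective~\cite{Farina2013,Koehler2022,Schlueter2022}. The \emph{feasibility-based} rule of Hewing and Zeilinger~\cite{Hewing2018} resets whenever it can, which lets the controller react to unmodeled disturbances. It satisfies the chance constraints in closed loop for unimodal disturbances and symmetric probabilistic reachable sets (PRS).

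The schemes in~\cite{Hewing2020,Koehler2022} perform no worse on average than the linear tube controller, for every horizon. For the feasibility-based rule, the cost bound in~\cite{Hewing2018} instead contains a Lipschitz constant of the value function on the feasible set, and hence depends on the horizon. This rule is known to lose performance through conservatism. In an integrator example with a fixed horizon, its cost is $153\%$ of that of the tube controller~\cite{Koehler2022}, see also~\cite{Hewing2020b}.

This paper considers a different effect, which to our knowledge has not been examined. The feasibility test sorts the disturbances. Those that pass it are handed to the constrained nominal controller, and the others are rejected by the unconstrained tube controller. Neither part needs to have zero mean, so the test can act like the pawl of a Brownian ratchet~\cite{Reimann2002}. \emph{Can the resulting drift carry the state away from the set point, and how much nominal authority prevents this?}

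We answer these questions for Gaussian disturbances and a terminal equality constraint. With bounded nominal inputs and no eigenvalue on the unit circle, the cost is bounded uniformly in the horizon $N$. For every plant with an integrator, however, an asymmetric constraint on a suitably correlated signal overpowers a sufficiently weak nominal controller, regardless of its objective (Theorem~\ref{thm:general}). Symmetric constraints do not remove the effect, since the nominal controller breaks the symmetry by running along a constraint. For a class of speed-limited integrators, the cost is bounded in $N$ if the \emph{reset drift} is negative, and of order $N^2$ if it is positive (Theorem~\ref{thm:dichotomy}). For this class we find the smallest margin that always makes the drift negative (Theorem~\ref{thm:margin}). Finally, the drift is positive for the plant, weights and gain of the example in~\cite{Hewing2018} if the noise is suitably correlated and the tightened velocity range is narrow (Theorem~\ref{thm:double}). These results are consistent with the guarantees in~\cite{Hewing2018}. They show that the state can be held in place by the boundary of the feasible set rather than by the optimization.

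Section~\ref{sec:preliminaries} recalls the controller. Section~\ref{sec:rectification} establishes the effect for general plants, and Section~\ref{sec:speed} analyzes speed-limited integrators. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

As in~\cite{Hewing2018}, $x(k)$ is a closed-loop quantity and $x_i$ a predicted one. The Euclidean norm is $\|x\|$, and $\|x\|_Q^2 = x^\tp Q x$. We write $\oplus$ and $\ominus$ for the Minkowski sum and Pontryagin difference, $\varphi$ for the standard normal density, and $\E(X;\set{G}) = \E(X\one_{\set{G}})$. A set is symmetric if it equals its negative. The letter $C$ denotes a finite constant that may change from line to line and never depends on the horizon $N$.

\subsection{Considered System and Controller}
\label{subsec:controller}

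We consider the system and input
\begin{align*}
x(k+1) &= Ax(k) + Bu(k) + w(k),\\
u(k) &= v(k) + Ke(k), \qquad e(k) = x(k) - z(k),
\end{align*}
where $x(k)\in\R^{n_x}$, the $w(k) \sim \set{N}(0,\Sigma)$ are i.i.d.\ with $\Sigma \succ 0$, and $A_K = A+BK$ is Schur stable. The nominal input $v(k)$ is the first optimal input of
\begin{equation}\label{eq:MPC}
\begin{aligned}
\min\ & \textstyle\sum_{i=0}^{N-1} \|z_i\|_Q^2 + \|v_i\|_R^2\\
\text{s.t. } & z_{i+1} = Az_i + Bv_i,\quad z_i \in \set{Z},\quad v_i \in \set{V},\\
& z_0 = z(k),\quad z_N = 0,
\end{aligned}
\end{equation}
where $i = 0,\dots,N-1$ and $Q,R \succ 0$. The tightened sets $\set{Z}$ and $\set{V}$ are closed, convex and contain the origin. The terminal constraint is that of the example in~\cite{Hewing2018}. We include $i=0$ in the constraints, as the chance constraint guarantee requires.

Let $\set{F}_N$ be the set of feasible $z_0$. Starting from $z(0) = x(0) \in \set{F}_N$, the nominal state is updated by
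\begin{equation}\label{eq:update}
z(k+1) = \begin{cases} x(k+1) & \text{if } x(k+1) \in \set{F}_N,\\ Az(k) + Bv(k) & \text{otherwise.} \end{cases}
\end{equation}
We call the first case a \emph{reset}. In both cases $z(k+1) \in \set{F}_N$.

\begin{remark}\label{rm:tightening}
We take $\set{Z}$ and $\set{V}$ as given. For ellipsoidal PRS $\set{R}_x$, $\set{R}_u$ of any levels below one, they are the tightenings $\set{X}\ominus\set{R}_x$ and $\set{U}\ominus K\set{R}_u$ of $\set{X} = \set{Z} \oplus \set{R}_x$ and $\set{U} = \set{V} \oplus K\set{R}_u$. By~\cite[Thm.~3, Cor.~1]{Hewing2018}, the chance constraints on $\set{X}$ and $\set{U}$ then hold at every time step.
\end{remark}

\subsection{Error Moments and Average Cost}

The predicted error is $e_0 = 0$, $e_{n+1} = A_K e_n + w_n$, with i.i.d.\ $w_n \sim \set{N}(0,\Sigma)$. Its covariance $\Sigma_n$ increases to $\Sigma_\infty = A_K\Sigma_\infty A_K^\tp + \Sigma$. The closed-loop error $e(k+1)$ is either zero or equal to $\hat e(k+1) := A_K e(k) + w(k)$. Induction therefore gives, for any causal reset rule,
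\begin{equation}\label{eq:moments}
\E\big(e(k)e(k)^\tp\big) \preceq \E\big(\hat e(k)\hat e(k)^\tp\big) \preceq \Sigma_\infty .
\end{equation}
We measure performance by the average state cost
\[
\bar J_N = \limsup_{t\to\infty} \frac1t \sum_{k=0}^{t-1} \E \|x(k)\|_Q^2 .
\]
If resets were switched off, $z(k)$ would converge to zero and $\bar J_N$ would equal $\tr(Q\Sigma_\infty)$ for every $N$. Any growth of $\bar J_N$ is thus caused by~\eqref{eq:update}.

\section{Noise Rectification by Resets}
\label{sec:rectification}

\subsection{Plants without Eigenvalues on the Unit Circle}

We first note a case in which the horizon is harmless.

\begin{proposition}\label{prop:hyperbolic}
If $\set{V}$ is bounded and $A$ has no eigenvalue on the unit circle, then $\sup_N \bar J_N < \infty$.
\end{proposition}
\begin{proof}
Choose coordinates with $A = \diag(A_s,A_u)$, where $A_s$ and $A_u^{-1}$ are Schur stable. By~\eqref{eq:moments}, $\E\|u(k)\|^2 \le C$, so the stable part satisfies $\limsup_k \E\|x^s(k)\|^2 \le C$. For $z \in \set{F}_N$, the terminal constraint gives $z^u = -\sum_{i<N} A_u^{-i-1}B_u v_i$, so $\|z^u\| \le C$. Hence $\E\|x^u(k)\|^2 \le C$ by~\eqref{eq:moments}.
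\end{proof}

\subsection{Plants with an Integrator}

Now let $\ell^\tp A = \ell^\tp$ for some $\ell \ne 0$, let $\set{V}$ be compact, and set
\[
\delta = \max_{v \in \set{V}} |\ell^\tp B v| .
\]
We append to the plant a signal $y(k+1) = \zeta(k)$ that neither acts on the plant nor enters the tube controller. The pairs $(w(k),\zeta(k))$ are i.i.d.\ zero-mean Gaussian with $\E\zeta^2 = 1$ and $\E(w\zeta) = g$. The signal has the tightened constraint $y \in \set{I} = [y_-,y_+]$ with $y_- < 0 < y_+$.

If $\set{F}_N$ is the feasible set of the plant alone, a reset now occurs exactly when $x(k) \in \set{F}_N$ and $y(k) \in \set{I}$. Define
\begin{gather*}
q = \Pr(\zeta \notin \set{I}), \qquad \omega = \E(\zeta;\zeta \notin \set{I}) = \varphi(y_+) - \varphi(y_-),\\
a^\tp = \ell^\tp BK (I - qA_K)^{-1}.
\end{gather*}
Since $\ell^\tp BK = \ell^\tp(A_K - I)$, we have $a \ne 0$.

\begin{theorem}[Rectification for Any Objective]\label{thm:general}
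Suppose that $\eta := |\omega\, a^\tp g| - \delta > 0$. For every $N$, and every causal choice of $v(k) \in \set{V}$ with $Az(k) + Bv(k) \in \set{F}_N$,
\[
\liminf_{t\to\infty} \frac1t \sum_{k=1}^{t} \Pr\big(x(k) \notin \set{F}_N\big) \ge \frac{\eta^2}{a^\tp \Sigma_\infty a}.
\]
\end{theorem}
\begin{proof}
Let $\set{E}_k = \{\zeta(k) \in \set{I},\ x(k+1) \notin \set{F}_N\}$. Then
\[
e(k+1) = \hat e(k+1)\big(\one_{\{\zeta(k) \notin \set{I}\}} + \one_{\set{E}_k}\big).
\]
Since $e(k)$ is independent of $(w(k),\zeta(k))$ and $\E(w\,|\,\zeta) = g\zeta$,
\[
\E e(k+1) = qA_K \E e(k) + \omega g + \E\big(\hat e(k+1);\set{E}_k\big).
\]
Let $\bar e_t$ be the average of $\E e(k)$ over $0\le k<t$, and let $p_t$ be the average probability in the statement. We average the last display and multiply by $a^\tp$. By~\eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
\big|\ell^\tp BK \bar e_t - \omega\, a^\tp g\big| \le \sqrt{p_t\, a^\tp \Sigma_\infty a} + O(1/t).
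\]
On the other hand, $|\ell^\tp z| \le N\delta$ on $\set{F}_N$, so $\E \ell^\tp x(k)$ is bounded in $k$. Its increments are $\ell^\tp B \E v(k) + \ell^\tp BK \E e(k)$. Hence $|\ell^\tp BK\bar e_t| \le \delta + O(1/t)$, and the claim follows.
\end{proof}

The joint covariance of $(w,\zeta)$ is positive definite whenever $g^\tp\Sigma^{-1}g<1$. The hypothesis can therefore be met for every $K$, $\Sigma$ and asymmetric $\set{I}$, provided that $\delta < |\omega|\sqrt{a^\tp\Sigma a}$.

\begin{corollary}\label{cor:general}
In the setting of Theorem~\ref{thm:general}, let $(A,B)$ be controllable, let $A$ have spectral radius one, let $\set{Z} = \R^{n_x}$, and let $\set{V}$ be a neighborhood of the origin. Then $\bar J_N \to \infty$ as $N\to\infty$. If the powers of $A$ are bounded, then $\liminf_N \bar J_N/N^2 > 0$.
\end{corollary}
\begin{proof}
It suffices to bound from below the radius of the largest centered ball in $\set{F}_N$. A controllable system with all eigenvalues in the closed unit disk can be steered from any state to zero in finite time with inputs in any neighborhood of the origin~\cite{Sontag1984}. The increasing convex sets $\set{F}_N$ thus cover $\R^{n_x}$, and the radius diverges.

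For the second claim, all states in a small ball can be steered to zero in $n_x$ steps. Split $z$ into $\lfloor N/n_x\rfloor$ equal parts and cancel one part in each block of $n_x$ steps, while the others evolve freely. Since the powers of $A$ are bounded, this is possible whenever $\|z\| \le \lfloor N/n_x\rfloor / C$.
\end{proof}

Changing the objective in~\eqref{eq:MPC} is therefore no remedy as long as every feasible reset is carried out.

\section{Long-Run Behavior of Speed-Limited Integrators}
\label{sec:speed}

We now turn to symmetric constraints, which are the natural companion of symmetric PRS, and to the controller~\eqref{eq:MPC} itself.

\subsection{System Class and Nominal Solution}

\begin{assumption}[Speed-Limited Integrator]\label{ass:class}
The state is $x = (r,y)$ with a scalar position $r$, and for some matrices $G$, $M$ and a vector $b$,
\[
Ax + Bu = \big(r + b^\tp \nu,\ M\nu\big), \qquad \nu = u + Gx .
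\]
We have $\set{Z} = \R \times \set{Y}$, where $\set{Y}$ is a compact symmetric polytope with nonempty interior. The set
\[
\set{W} = \{\nu \mid \nu - Gz \in \set{V},\ M\nu \in \set{Y}\}
\]
is the same compact symmetric polytope for all $z \in \set{Z}$. The speed $b^\tp\nu$ has a unique maximizer $\bar\nu$ in $\set{W}$, and $\delta := b^\tp\bar\nu > 0$.
\end{assumption}

The class contains systems whose speed is limited by an input constraint or by a state constraint, see Section~\ref{sec:examples}. In terms of $\nu_i = v_i + Gz_i$, problem~\eqref{eq:MPC} requires $y_0\in\set{Y}$, $\nu_i \in \set{W}$, $M\nu_{N-1} = 0$ and $r_0 + \sum_i b^\tp\nu_i = 0$. Hence
\[
\set{F}_N = [-L,L] \times \set{Y}, \qquad (N-1)\delta \le L \le N\delta ,
\]
where $L$ depends on $N$. The optimizer is unique, and the closed loop is symmetric under $x \mapsto -x$. Far from the origin, the nominal controller heads for it at full speed.

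\begin{lemma}\label{lm:cruise}
Under Assumption~\ref{ass:class}, there is an $\bar r>0$, independent of $N$, such that $\nu_0^* = -\operatorname{sign}(r)\,\bar\nu$ for all $z_0 = (r,y) \in \set{F}_N$ with $|r| \ge \bar r$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Reset Drift}

At a large positive position, the nominal state thus sits at $y = -M\bar\nu$. Away from the ends of $[-L,L]$, the next reset occurs when the error brings $y$ into $\set{Y}$. The nominal position then jumps by the position error. We write $e_n = (e_n^r,e_n^y)$, and likewise for $w_n$.

\begin{definition}[Reset Drift]\label{def:drift}
Let $\tau = \min\{n \ge 1 \mid e_n^y \in M\bar\nu + \set{Y}\}$. The reset drift is
\[
\mu = \frac{\E e^r_\tau}{\E\tau} - \delta .
\]
\end{definition}

The reset drift is the mean outward velocity over one cycle between resets. It does not involve $N$, and it involves $Q$ and $R$ only if they are used to design $K$. The next lemma shows that it is well defined.

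\begin{lemma}\label{lm:tails}
Let $\set{S}_1,\set{S}_2,\dots$ be Borel sets, each containing a set $\set{J} \times (\set{Y} - y)$ with $y \in \set{Y}$ and $\set{J} = [0,\delta]$ or $\set{J} = [-\delta,0]$. Let
\[
T = \min\{n \ge 1 \mid e_n \in \set{S}_n\}, \quad H = (1+\delta)T + \max_{n \le T}\|e_n\| .
\]
Then $\E\exp(\alpha H) \le C_1$, where $\alpha>0$ and $C_1$ do not depend on the sets $\set{S}_n$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

We evaluate cycle averages with the following form of the Poisson equation for Markov chains, cf.~\cite{Meyn2009}.

\begin{lemma}\label{lm:cycle}
Let $f$ be measurable with at most polynomial growth, and let $\bar f$ be its mean under $\set{N}(0,\Sigma_\infty)$. Then
\begin{equation}\label{eq:cycle}
\E\sum_{n=1}^{\tau} f(e_n) - \bar f\, \E\tau = \sum_{j=1}^\infty \big(\E f(e_j) - \E f(e_{\tau+j})\big).
\end{equation}
If $f$ is convex and even, both sides are nonpositive.
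\end{lemma}
\begin{proof}
Splitting $\sum_{n=1}^{\tau+J} f(e_n)$ in two ways gives
\[
\sum_{n=1}^\tau f(e_n) - \sum_{n=1}^\tau f(e_{n+J}) = \sum_{j=1}^J \big(f(e_j) - f(e_{\tau+j})\big).
\]
Let $f_J(e) = \E f(A_K^J e + e_J)$. By the Markov property, the second sum on the left has mean $\sum_n \E(f_J(e_n);\tau \ge n)$. The $f_J$ converge pointwise to $\bar f$ and share a polynomial bound, and $\tau$ has a geometric tail by Lemma~\ref{lm:tails}. Dominated convergence gives~\eqref{eq:cycle}. If $f$ is convex and even, so is $f_j$, and therefore $\E f(e_{\tau+j}) = \E f_j(e_\tau) \ge f_j(0) = \E f(e_j)$.
\end{proof}

The last statement is an averaged counterpart of the closed-loop comparison in~\cite[Thm.~3]{Hewing2018}.

\subsection{Average Cost Dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let Assumption~\ref{ass:class} hold and let $\mu \ne 0$. There are constants $c,\beta,C,N_0 > 0$ such that the following holds for all $N \ge N_0$, $x(0) \in \set{F}_N$ and $k \ge 0$.

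(i) If $\mu < 0$, then
\[
\E \exp\big(c|r(k)|\big) \le C + C\exp\big(c|r(0)| - \beta k\big),
\]
and $\bar J_N \le C$.

(ii) If $\mu > 0$, then
\[
\E \exp\big(c\,\big|\,|r(k)| - L\,\big|\big) \le C + C\exp(cL - \beta k),
\]
and $|\bar J_N - Q_{11}\delta^2N^2| \le CN$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

In case (ii), even a trajectory that starts at the set point reaches the edge of the feasible set in $O(N)$ steps. At every later time, its distance from that edge has an exponential tail that does not depend on $N$. Enlarging the feasible set only moves the state further away. By~\eqref{eq:moments}, the average of $\E\|z(k)\|_Q^2$ is also of order $N^2$, so a bound of the form in~\cite[Cor.~2]{Hewing2018} must grow at least this fast.

\subsection{Sharp Margin on the Speed Limit}

Let $h^\tp = b^\tp(K+G)$, so that
\begin{equation}\label{eq:position}
e^r_{n+1} = e^r_n + h^\tp e_n + w^r_n .
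\end{equation}
We have $h \ne 0$ because $A_K$ is Schur stable. The stationary standard deviation of the speed error $h^\tp e_n$ is
\[
\sigma = \sqrt{h^\tp \Sigma_\infty h}.
\]

\begin{theorem}[Sharp Margin]\label{thm:margin}
Under Assumption~\ref{ass:class},
\[
\mu < \sqrt{2/\pi}\,\sigma - \delta .
\]
In particular, $\delta \ge \sqrt{2/\pi}\,\sigma$ implies case (i) of Theorem~\ref{thm:dichotomy}. For every $0<\kappa < \sqrt{2/\pi}$, there is a system with two states and two inputs that satisfies Assumption~\ref{ass:class} and has $\delta = \kappa\sigma$ and $\mu > 0$.
\end{theorem}
\begin{proof}
By~\eqref{eq:position} and Wald's identity,
\[
\E e_\tau^r = \E\sum_{n=0}^{\tau-1} h^\tp e_n < \E\sum_{n=1}^{\tau} |h^\tp e_n| ,
\]
since $e_0=0$ and $h^\tp e_\tau \ne 0$ almost surely. Lemma~\ref{lm:cycle} with $f(e) = |h^\tp e|$ bounds the right side by $\sqrt{2/\pi}\,\sigma\E\tau$.

For sharpness, take $\delta,\bar y > 0$ and consider
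\begin{equation}\label{eq:twoinput}
\begin{aligned}
r(k+1) &= r(k) + u_1(k) + \tfrac{\delta}{2\bar y}u_2(k) + w^r(k),\\
y(k+1) &= u_2(k) + w^y(k),
\end{aligned}
\end{equation}
with $\set{Y} = [-\bar y,\bar y]$ and $\set{V} = [-\delta/2,\delta/2]\times\set{Y}$. Assumption~\ref{ass:class} holds with $G=0$, $\set{W} = \set{V}$ and $\bar\nu = (\delta/2,\bar y)$. Since $B$ is invertible, we can choose $K$ such that $A_K = \lambda I$ with $\lambda \in [0,1)$. Let $w^r$ and $w^y$ have unit variances and correlation $\rho \in (0,1)$.

Then $\sigma = (1-\lambda)/\sqrt{1-\lambda^2}$, and $\tau$ is the first $n\geq1$ with $e_n^y \in [0,2\bar y]$. The process $e_n^r - \rho e_n^y$ has zero mean and is independent of the process $e^y_n$. Hence
\begin{equation}\label{eq:twoinputdrift}
\mu + \delta = \rho\, \E e^y_\tau / \E\tau ,
\end{equation}
which does not depend on $\delta$.

As $\bar y \to \infty$, the time $\tau$ decreases to $\tau' = \min\{n\ge1 \mid e^y_n \ge 0\}$. Lemma~\ref{lm:tails} for $\bar y = 1$ provides domination, so~\eqref{eq:twoinputdrift} converges to $\rho\E e^y_{\tau'}/\E\tau'$. By Wald's identity,
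\[
\E e^y_{\tau'} = (1-\lambda)\E\sum_{n=0}^{\tau'-1}(-e^y_n).
\]
The Lindley-type recursion~\cite{Lindley1952}
\[
s_0 = 0, \qquad s_{n+1} = \max\{0,\ \lambda s_n - w^y_n\}
\]
agrees with $-e^y_n$ for $n<\tau'$ and regenerates at $\tau'$. By the renewal reward theorem, $\E e^y_{\tau'}/\E\tau'$ is $1-\lambda$ times the long-run average of $\E s_n$.

Unrolling the recursion gives
\[
s_n = \max_{0\le j\le n} \sum_{i=0}^{j-1} (-\lambda^i w^y_{n-1-i}).
\]
This has the law of $(1-\lambda^2)^{-1/2}\max_{j \le n} \mathsf{B}(1-\lambda^{2j})$, where $\mathsf{B}$ is a standard Brownian motion. Therefore
\[
\lim_{\bar y\to\infty} \frac{\mu+\delta}{\sigma} = \rho\,\E\sup_{j\ge0}\mathsf{B}(1-\lambda^{2j}).
\]
The sampling times have mesh $1-\lambda^2$ in $[0,1]$. As $\lambda,\rho \to 1$, the right side thus tends to $\E\max_{[0,1]}\mathsf{B} = \sqrt{2/\pi}$. We choose $\lambda$, $\rho$ and $\bar y$ with $(\mu+\delta)/\sigma > \kappa$ and then set $\delta = \kappa\sigma$.
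\end{proof}

\begin{remark}
The tightening in~\cite{Hewing2018} reserves enough authority for the tube controller to meet the chance constraints. Theorem~\ref{thm:margin} asks for a further speed reserve of about $0.8\,\sigma$ for the nominal controller. It can be checked with the same Lyapunov equation that yields the PRS.
\end{remark}

\section{Examples}
\label{sec:examples}

Both examples are evaluated analytically.

\subsection{Deadbeat Tube Controller}

Consider~\eqref{eq:twoinput} with $\lambda = 0$. The predicted errors are then i.i.d., $\tau$ is geometric, and
\[
\mu = \rho\big(\varphi(0) - \varphi(2\bar y)\big) - \delta .
\]
For $\rho = 0.8$, $\bar y = 1$ and $\delta = 0.2$, this gives $\mu \approx 0.076$. At large positions, the nominal controller moves toward the origin by $0.2$ per step, while the resets move it outward by about $0.276$ per step on average. Theorem~\ref{thm:dichotomy} gives $\bar J_N = 0.04\,Q_{11}N^2 + O(N)$, whereas the cost without resets is $\tr(Q\Sigma)$.

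\subsection{Double Integrator}

The example in~\cite{Hewing2018} has a single input and
\[
A = \begin{bmatrix} 1 & 1\\ 0 & 1\end{bmatrix}, \quad B = \begin{bmatrix} 0.5\\ 1\end{bmatrix}, \quad \set{Z} = \{x \mid |[x]_2| \le \delta\}.
\]
Let $\set{V} \supseteq [-2\delta,2\delta]$. Assumption~\ref{ass:class} holds with $r = [x]_1 + [x]_2/2$, $y = [x]_2$, $\nu = u + y$ and $\set{W} = [-\delta,\delta]$. We consider disturbances that act mainly on the position. In the original coordinates, let
\begin{equation}\label{eq:covariance}
\Sigma = \begin{bmatrix} 1 & \rho\delta^2\\ \rho\delta^2 & \delta^4 \end{bmatrix}, \qquad \gamma^2 = \sum_{n=0}^\infty \big([A_K^n]_{21}\big)^2 .
\end{equation}
Thus $\rho$ is the correlation of the two disturbances, and $\gamma$ is the $\set{H}_2$ norm from position disturbance to velocity error.

\begin{theorem}[Drift of the Double Integrator]\label{thm:double}
For every stabilizing $K$ and every $\rho \in (-1,1)$, the reset drift under~\eqref{eq:covariance} satisfies
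\[
\lim_{\delta \to 0} \frac{\mu}{\delta} = \frac{2\rho}{\pi\gamma} - 1 .
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

If $A_K$ has eigenvalues $\lambda_1,\lambda_2$, the transfer function in question is $-(1-\lambda_1)(1-\lambda_2)/((s-\lambda_1)(s-\lambda_2))$, so that
\[
\gamma^2 = \frac{(1-\lambda_1)(1-\lambda_2)(1+\lambda_1\lambda_2)}{(1+\lambda_1)(1+\lambda_2)(1-\lambda_1\lambda_2)} .
\]
In~\cite{Hewing2018}, $K$ is the LQR gain for $Q = \diag(0.1,1)$ and $R = 0.1$. The return difference equation gives $\lambda_i + 1/\lambda_i = 2 - \theta_i$, where the $\theta_i$ solve $\theta^2 + 9.75\,\theta + 1 = 0$. Hence $\lambda_1 \approx 0.7257$, $\lambda_2 \approx 0.0865$ and $\pi\gamma/2 \approx 0.611$.

For every $\rho \in [0.62,1)$ and all sufficiently small $\delta$, the drift is therefore positive. For large $N$, the position then settles near $\pm N\delta$ and $\bar J_N = 0.1\,\delta^2N^2 + O(N)$. By Remark~\ref{rm:tightening}, the velocity and input chance constraints hold throughout. This statement concerns the covariance~\eqref{eq:covariance}, and not the diagonal one simulated in~\cite{Hewing2018}.

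The mechanism is simple. The nominal state approaches the origin at its velocity limit. An outward gust slightly reduces this speed, so the measured state is feasible and the outward displacement is accepted. An inward gust makes the state slightly too fast, so the reset is refused and the tube controller undoes the inward displacement.

\section{Conclusions}
\label{sec:conclusions}

We showed that resetting the nominal state whenever feasible can convert zero-mean Gaussian noise into motion away from the set point. For plants with an integrator, a small tightened input set and a suitably correlated asymmetric constraint, no objective prevents this. For speed-limited integrators, a nonzero reset drift separates an average cost that is bounded in the horizon from one that grows quadratically, and $\sqrt{2/\pi}\,\sigma$ is the sharp speed margin for the class. If this margin is not available, one can evaluate $\mu$ directly or use a scheme that may decline feasible resets, such as~\cite{Hewing2020,Koehler2022}. We have not treated the case $\mu = 0$, general terminal sets, or the corresponding margins for oscillatory modes and for integrator chains with only an input bound.

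\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:cruise}]
By symmetry, let $r$ be positive and larger than $2\delta$. Let $(r_i,y_i,\nu_i)$ be optimal. The stage cost is a quadratic form in $(r_i,y_i,\nu_i)$, in which $r_i^2$ has a coefficient $c_0>0$. Since $\set{Y}$ and $\set{W}$ are bounded, its derivative in $r_i$ is at least $2c_0r_i - C$, and its gradient in $(y_i,\nu_i)$ has norm at most $C(1+|r_i|)$.

Let $j$ be the first index with $r_{j+1} \le r/2$. Each step changes the position by at most $\delta$, so $j \ge 1$, $j+1 \ge r/(2\delta)$ and $r_{j+1} > 0$. The last fact gives $j \le N-2$. Moreover, $b^\tp\nu_j < 0$.

Suppose that $\nu_0 \ne -\bar\nu$, and define
\[
d_0 = \frac{\nu_0 + \bar\nu}{b^\tp(\nu_0+\bar\nu)}, \qquad d_j = \frac{\bar\nu - \nu_j}{b^\tp(\bar\nu - \nu_j)} .
\]
Since $-\bar\nu$ is the unique minimizer of $b^\tp\nu$, the bound $\|\nu + \bar\nu\| \le C\,b^\tp(\nu+\bar\nu)$ holds at the vertices of $\set{W}$, and hence on $\set{W}$. Thus $\|d_0\| \le C$. The denominator of $d_j$ exceeds $\delta$, so $\|d_j\| \le C$.

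For small $t>0$, replace $\nu_0$ by $\nu_0 - td_0$ and $\nu_j$ by $\nu_j + td_j$. Both remain in $\set{W}$. This lowers $r_1,\dots,r_j$ by $t$ and leaves all other positions unchanged. Among the $y_i$, only $y_1$ and $y_{j+1}$ change, so the new sequence is feasible.

We have $r_i > r/2$ for $i \le j$, and $|r_i| \le r+\delta$ for $i\in\{0,1,j,j+1\}$. The derivative of the cost at $t=0$ is therefore at most $-j(c_0r - C) + C(1+r)$. As $j \ge r/(2\delta) - 1$, this is negative for $r$ above a threshold independent of $N$, which contradicts optimality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tails}]
Choose a norm with $\|A_Ke\|_P \le \lambda\|e\|_P$ and $\lambda<1$. Let $m = \E\|w\|_P$ and $m' = 2m/(1-\lambda)$. The sets $\set{J}\times(\set{Y}-y)$ have the same positive volume and lie in a fixed ball. Since $\Sigma \succ 0$, there is a $p>0$ such that $e_{n+1} \in \set{S}_{n+1}$ has conditional probability at least $p$ whenever $\|e_n\|_P \le m'$.

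Let $f(e) = 1 + \epsilon\|e\|_P$ with $\epsilon = p/(2m)$. On $\{T>n\}$, the conditional mean of $f(e_{n+1})\one_{\{T>n+1\}}$ is at most
\[
\begin{cases}
1 - p/2 + \lambda\epsilon\|e_n\|_P & \text{if } \|e_n\|_P \le m',\\
1 + \frac{1+\lambda}{2}\epsilon\|e_n\|_P & \text{if } \|e_n\|_P > m'.
\end{cases}
\]
Both expressions are at most $\theta f(e_n)$ for a fixed $\theta<1$. Hence $\Pr(T>n) \le \theta^n$. The $e_i$ are Gaussian with covariance at most $\Sigma_\infty$, so $\E\exp(2\|e_i\|) \le C$. For $\alpha \le 1$, the Cauchy--Schwarz inequality gives
\[
\E\exp(\alpha H) \le C\sum_{n\ge1} n\exp\big(\alpha(1+\delta)n\big)\,\theta^{(n-1)/2},
\]
which is finite for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We use an exponential drift argument in the manner of~\cite{Hajek1982}, applied to the cycles between resets.

\emph{Step 1: one cycle.}
Let $N\ge2$. Consider a cycle that starts from $z = x = (r,y) \in \set{F}_N$, where $r \ge 0$ by symmetry. Until the next reset, the nominal trajectory $z_n \in \set{F}_N$ is deterministic and the error is $e_n$. The cycle length $T$ is thus as in Lemma~\ref{lm:tails}, with $\set{S}_n = \set{F}_N - z_n$. Throughout the cycle, the true position differs from $r$ by at most $H$. Let $r'$ be the position at the next reset, so that $|r'| \le L$.

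Define $\tau$ and $\Delta = e^r_\tau - \delta\tau$ from the same disturbances. The law of $(\tau,\Delta)$ does not depend on $N$ or on the starting point, and $\E\Delta = \mu\E\tau$. For $D > \bar r$, let
\[
\set{G} = \{\delta\tau + |\Delta| \le D - \bar r\}.
\]
Suppose that $r \ge D$ and that $\set{G}$ occurs. By Lemma~\ref{lm:cruise}, $z_n = (r - n\delta, -M\bar\nu)$ for $1 \le n \le \tau$, and there is no reset before $\tau$. At time $\tau$, the true position is $r + \Delta \ge 0$ and $y \in \set{Y}$. Either a reset occurs and $r' = r+\Delta$, or $r + \Delta > L \ge |r'|$. Hence, on $\set{G}$,
\begin{equation}\label{eq:compare}
\begin{aligned}
|r'| &\le r + \Delta && \text{if } r \ge D,\\
|r'| &= r + \Delta && \text{if } D \le r \le L - D .
\end{aligned}
\end{equation}

\emph{Step 2: drift.}
Define
\begin{align*}
\text{(i)}\quad & d(r) = |r|, && \tilde\Delta = \Delta,\\
\text{(ii)}\quad & d(r) = \big|L - \max\{|r|,D\}\big|, && \tilde\Delta = -\Delta .
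\end{align*}
In both cases $d$ is $1$-Lipschitz and $\E\tilde\Delta<0$. By Lemma~\ref{lm:tails}, we can fix $0 < c \le \alpha/2$ with $\theta_0 := \E\exp(c\tilde\Delta) < 1$. Next, fix $D$ so large that $\sqrt{C_1\Pr(\set{G}^c)} \le (1-\theta_0)/2$. Finally, fix $N_0$ such that $L \ge 2D+2$ for $N \ge N_0$.

Let $U = \exp(cd)$. We claim that, for some $\theta_1<1$ independent of $N$,
\begin{equation}\label{eq:drift1}
\E U(r') \le \theta_1 U(r) \qquad \text{whenever } d(r) \ge D .
\end{equation}
If also $r \ge D$, then~\eqref{eq:compare} gives $d(r') \le d(r) + \tilde\Delta$ on $\set{G}$. Therefore
\[
\E U(r')/U(r) \le \theta_0 + \E\big(\exp(cH);\set{G}^c\big) \le (1+\theta_0)/2 .
\]
The only remaining possibility is case (ii) with $r<D$. Here $d(r') \le L - D = d(r)$ always. The point $z_1$ lies in a bounded set independent of $N$. With probability at least some $p'>0$, the first step therefore lands in $[D+1,D+2]\times\set{Y} \subset \set{F}_N$, and then $d(r') \le d(r) - 1$. The ratio is thus at most $1 - p'(1 - \exp(-c))$, which proves~\eqref{eq:drift1}.

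For $0<\beta \le \alpha/4$, we have $T \le H$ and
\[
\E\big((\exp(\beta H) - 1)\exp(cH)\big) \le 4\beta C_1/\alpha .
\]
We can therefore fix $\beta>0$ and $\theta_2<1$ such that
\begin{equation}\label{eq:drift2}
\E\big(\exp(\beta T)\,U(r')\big) \le \theta_2 U(r) \quad \text{whenever } d(r) \ge D .
\end{equation}
For an arbitrary starting point,~\eqref{eq:drift2} holds with $C_1$ in place of $\theta_2$.

\emph{Step 3: all time steps.}
Let $0 = t_0 < t_1 < \dots$ be the reset times, and let $H_j$ be the variable $H$ of the cycle that starts at $t_j$. Call a reset \emph{low} if $d<D$ there. Set
\[
Y_j = \exp(\beta t_j)\,U(r(t_j))\,\one\{\text{none of } t_1,\dots,t_j \text{ is low}\}.
\]
By Step 2, $\E Y_j \le C_1\theta_2^{\,j-1}U(r(0))$ for $j \ge 1$.

Let $\set{A}_k$ be the event that no low reset occurs at times $1,\dots,k$. If $\set{A}_k$ occurs and $t_j \le k < t_{j+1}$, then
\[
\exp(\beta k)\,U(r(k)) \le Y_j\exp\big((\beta+c)H_j\big).
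\]
Summing over $j$ and applying Lemma~\ref{lm:tails} at each $t_j$ gives
\[
\E\big(U(r(k));\set{A}_k\big) \le C\exp(-\beta k)\,U(r(0)).
\]
The closed loop restarts at every reset. Decomposing according to the time $i$ of the last low reset up to time $k$, we obtain
\begin{align*}
\E U(r(k)) \le{}& C\exp(-\beta k)\,U(r(0))\\
&+ C\exp(cD)\sum_{i=1}^k \exp(-\beta(k-i)).
\end{align*}
This is the first claim in case (i). In case (ii), it gives the first claim because $d(r(0)) \le L$ and $\big||r| - L\big| \le d(r) + D$.

Finally, $\E\|y(k)\|^2 \le C$ by~\eqref{eq:moments} and the boundedness of $\set{Y}$. For all large $k$, we also have $\E r(k)^2 \le C$ in case (i) and $\E(|r(k)| - L)^2 \le C$ in case (ii). The cost estimates follow, since $|L - N\delta| \le \delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
We work in the original coordinates. In this proof, constants do not depend on $\delta \in (0,1]$. Write
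\[
w_n = \begin{bmatrix}\rho\\ \delta^2\end{bmatrix}\zeta_n + s\,\xi_n, \qquad s = \begin{bmatrix}\sqrt{1-\rho^2}\\ 0\end{bmatrix},
\]
with independent standard normal $\zeta_n$ and $\xi_n$. Stability requires $[A_K]_{21} \ne 0$, so $c_0 := ([A_Ks]_2)^2 > 0$. Also, $[\Sigma_\infty]_{22} \to \gamma^2>0$ as $\delta \to 0$. The time $\tau$ is the first $n \ge 1$ with $[e_n]_2 \in [0,2\delta]$. We apply Lemma~\ref{lm:cycle} to
\[
f(e) = \psi(e)\,\one\{0 \le [e]_2 \le 2\delta\}, \qquad \psi(e) = 1 \ \text{ or } \ [e]_1 .
\]

\emph{Step 1: a smoothing estimate.}
For $X \sim \set{N}(m,\Gamma)$,
\[
\E f(X) = \int_0^{2\delta} \frac{1}{\sqrt{\Gamma_{22}}}\,\varphi\Big(\frac{t - m_2}{\sqrt{\Gamma_{22}}}\Big)\Psi(t)\,dt ,
\]
where $\Psi = 1$ or $\Psi(t) = m_1 + \Gamma_{12}(t-m_2)/\Gamma_{22}$, respectively. On the convex set where $\Gamma_{22} \ge c_0$ and $\|\Gamma\| \le C$, the derivatives of the integrand in $(m,\Gamma)$ are bounded by $C(1+\|m\|)$. On this set, therefore,
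\begin{equation}\label{eq:smooth}
|\E f(X) - \bar f| \le C\delta(1+\|m\|)\big(\|m\| + \|\Gamma - \Sigma_\infty\|\big).
\end{equation}

\emph{Step 2: the series in~\eqref{eq:cycle}.}
Fix $\lambda<1$ with $\|A_K^j\| \le C\lambda^j$. For $j \ge 2$ we have $[\Sigma_j]_{22} \ge c_0$, so~\eqref{eq:smooth} gives $|\E f(e_j) - \bar f| \le C\delta\lambda^j$.

Next, let $e' = e_\tau - s\,\xi_{\tau-1}$. Neither the event $\{\tau = n\}$ nor $e_n - s\,\xi_{n-1}$ depends on $\xi_{n-1}$. Hence $\xi_{\tau-1}$ is standard normal and independent of $e'$. Given $e'$, the vector $e_{\tau+j}$ is Gaussian with mean $A_K^je'$ and covariance $\Sigma_j + A_K^jss^\tp(A_K^j)^\tp$. The $(2,2)$ entry of this covariance is at least $c_0$ for every $j \ge 1$. By~\eqref{eq:smooth},
\[
|\E f(e_{\tau+j}) - \bar f| \le C\delta\lambda^j\big(1 + \E\|e'\|^2\big).
\]
Lemma~\ref{lm:cycle} for the convex even function $\|e\|^4$ gives
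\[
\E\|e'\|^2 \le \E\|e_\tau\|^2 \le \Big(\E\sum_{n=1}^\tau\|e_n\|^4\Big)^{1/2} \le C\sqrt{\E\tau}.
\]
Since $\bar f = O(\delta)$ and $f(e_n) = 0$ for $1\le n<\tau$, identity~\eqref{eq:cycle} becomes
\begin{equation}\label{eq:key}
\E\psi(e_\tau) - \bar f\,\E\tau = \E f(w_0) + O\big(\delta\sqrt{\E\tau}\big).
\end{equation}

\emph{Step 3: the limit.}
For $\psi = 1$, we have $\bar f/\delta \to 2/(\sqrt{2\pi}\,\gamma)$ and $\E f(w_0) = \Pr(0 \le \zeta_0 \le 2/\delta) \to 1/2$. By~\eqref{eq:key}, $\delta\E\tau \le C + C\sqrt{\delta\E\tau}$, so $\delta\E\tau$ is bounded. The error term in~\eqref{eq:key} is thus $O(\sqrt\delta)$, and
\[
\delta\,\E\tau \to \sqrt{2\pi}\,\gamma/4 .
\]
For $\psi = [e]_1$, we have $\bar f = O(\delta^2)$ and $\E f(w_0) = \rho\,\E(\zeta_0; 0 \le \zeta_0 \le 2/\delta) \to \rho/\sqrt{2\pi}$. Hence $\E[e_\tau]_1 \to \rho/\sqrt{2\pi}$. Since $|e^r_\tau - [e_\tau]_1| \le \delta$, we conclude that
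\[
\frac{\mu}{\delta} + 1 = \frac{\E e^r_\tau}{\delta\,\E\tau} \to \frac{2\rho}{\pi\gamma}. \qedhere
\]
\end{proof}

\end{document}
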